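\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title[Simultaneous Berry-Esseen bounds for diversity indices]
{Sharp simultaneous Berry-Esseen bounds for estimators of diversity indices on countable alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Gaussian approximation that holds simultaneously for all diversity indices $\sum_i g(p_i)$ with $g'$ in a $\beta$-H\"older ball, $0<\beta<1$. For the plug-in estimator centered at its mean, we find the exact order of the Wasserstein distance for every nonuniform distribution on a countable alphabet. The approximation is valid for all distributions if and only if $\beta>1/4$, and its worst-case rate is then $n^{-(4\beta-1)/6}$. No estimator, however it is centered, has a better worst-case rate. The same exponent is sharp in a Berry-Esseen bound for the largest centered plug-in error, when the two largest distinct probabilities stay away from each other and from zero. The jackknife does worse: for every fixed nonuniform distribution its distance is at least of order $n^{1/2-\beta}$.
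\end{abstract}

\maketitle

\section{Introduction}

A diversity index summarizes a distribution $\PP=\{p_i\}$ on a set of species by one number, usually of the form $\theta(g)=\sum_i g(p_i)$. Examples are Simpson's index and the power sums behind R\'enyi's entropy and Hill's numbers. Different choices of $g$ can rank the same communities differently, so one often examines many indices on one sample.

For a single index with $\beta$-H\"older derivative, Grabchak and Zhang \cite{GZ} gave conditions for asymptotic normality of the plug-in estimator. Yu and Miao \cite[Theorem 2.1]{YM} obtained the Berry-Esseen bound $Cn^{-\gamma/2}\sigma^{-1/2}$, where $\sigma^2$ is the asymptotic variance. Here $\gamma=\beta-1/2$ if $\beta>1/2$, and $\gamma=\beta/2$ if $\beta\le1/2$ and $\sum_ip_i^{(1+\beta)/2}$ is bounded. They also treated two bias corrections for Shannon's entropy, including the jackknife. Their remainder estimate uses only the H\"older constant of $g'$, and the barrier at $\beta=1/2$ is caused by the bias. This suggests two improvements: treating all $g$ at once, and removing the bias. We determine how far these can be taken together.

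The closest work on many indices at once is that of Han, Jiao and Weissman \cite{HJW}. They found, up to factors $n^{\epsilon}$, the minimax risk for estimating $\PP$ up to permutation, a problem dual to estimating $\theta(g)$ for all Lipschitz $g$. Their risk contains a term $n^{-1/3}$, which formally corresponds to $\beta=0$ below. Our partition of $[0,1]$ and our use of about $n^{1/3}$ letters have counterparts there, but that paper does not concern Gaussian approximation. For linear empirical processes, bounds and limit theorems involving sums of square roots of masses are well known \cite{GiZ,FG,TSM}. They concern the linearization of the plug-in estimator, in which $g'$ is evaluated at the true probabilities. The rates below measure the failure of that linearization.

We show that the threshold moves from $1/2$ to $1/4$ and no further, and that the best exponent is $(4\beta-1)/6$. Section 2 gives a two-sided bound for each nonuniform distribution and a sharp Berry-Esseen bound for the largest error. Section 3 gives a lower bound for all estimators and treats the jackknife. Section 4 contains the proofs. The lower bounds concern simultaneous approximation, and one fixed index may converge faster. We do not treat $\beta=1$ or Shannon's entropy.

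\section{Families of diversity indices}

Throughout, $0<\beta<1$ and $n\ge3$. The positive constants $c,C$ depend only on $\beta$, and any further dependence is indicated. The distribution $\PP$ may change with $n$ unless it is called fixed. It is \emph{nonuniform} if its positive probabilities are not all equal. Put
$$
r_n=n^{-(4\beta-1)/6}.
$$

Let $X_1,\dots,X_n$ be independent with law $\PP$ on $\{a_i,i\ge1\}$, and let $\hat p_i$ be the proportion of them equal to $a_i$. Let $\GG$ be the set of $g\in C^1[0,1]$ such that
$$
g(0)=g'(0)=0,\qquad |g'(x)-g'(y)|\le|x-y|^\beta\quad(x,y\in[0,1]).
$$
The condition $g'(0)=0$ is only a normalization, since a linear term adds the same constant to an index and to its plug-in estimator. Define
$$
\hat\theta_n(g)=\sum_i g(\hat p_i),\qquad
Z_n(g)=\sqrt n\,\big(\hat\theta_n(g)-\ee\hat\theta_n(g)\big).
$$
Let $Y$ be the probability of the letter $X_1$, and let $\mu=\sum_ip_i\delta_{p_i}$ be its law. The Gaussian counterpart of $Z_n$ is the centered Gaussian process $G=G_\PP$ with
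$$
\Cov(G(f),G(g))=\Cov(f'(Y),g'(Y)).
$$
For processes on $\GG$, write $\|U\|=\sup_{g\in\GG}|U(g)|$, understood as an essential supremum. The Wasserstein distance is
$$
d_W(U,V)=\inf\ee\|U-V\|,
$$
where the infimum is over all couplings.

\begin{defn}
Let $x_I$ be the right endpoint of a dyadic interval $I=((k-1)2^{-j},k2^{-j}]\subset(0,1]$. We call $I$ \emph{unresolved} if $n|I|^2\le x_I$, and we set
$$
\rho_n(\PP)=\sum_{I\ \mathrm{unresolved}}|I|^\beta\sqrt{\mu(I)}\in(0,\infty].
$$
\end{defn}

These are the intervals inside which a sample of size $n$ cannot tell probabilities apart. An unresolved interval with left endpoint $0$ has length at most $1/n$. Every other unresolved interval satisfies
\begin{equation}\label{loc}
x\ge x_I/2\ge n|I|^2/2\qquad\text{for all }x\in I.
\end{equation}

\begin{thm}\label{main}
For every $\PP$,
$$
d_W(Z_n,G)\le C\rho_n(\PP).
$$
If $\Var(Y)\ge v>0$, then also
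$$
d_W(Z_n,G)\ge c_v\,\rho_n(\PP).
$$
\end{thm}

\begin{cor}\label{cor}
The following statements hold.
\begin{enumerate}[$(1)$]
\item If $\beta>1/4$, then $d_W(Z_n,G)\le Cr_n$ for every $\PP$.
\item If $\beta\le1/4$ and $p_i$ is proportional to $i^{-1}(\ln(i+1))^{-4/3}$, then $d_W(Z_n,G)=\infty$ for all $n$, and $\|Z_n\|\to\infty$ in probability.
\item If $\PP$ is fixed and nonuniform and $\sum_ip_i^{(1+\beta)/2}<\infty$, then $d_W(Z_n,G)$ has exact order $n^{-\beta/2}$.
\end{enumerate}
\end{cor}

\begin{rem}\label{bias}
Under the hypotheses of \cite[Theorem 2.1]{YM}, the moment bounds of \cite{GZ}, restated in \cite[Lemma 4.4]{YM}, give
$$
\sqrt n\,\|\ee\hat\theta_n-\theta\|\le\sqrt n\sum_i\ee|\hat p_i-p_i|^{1+\beta}=O(n^{-\gamma}).
$$
Together with Corollary \ref{cor}(1) and \eqref{tail} below, this yields $d_W(\sqrt n(\hat\theta_n-\theta),G)=O(n^{-\gamma})$. Markov's inequality at a single $g$ then recovers their bound for $\beta<1$. The bias can really be of order $n^{1/2-\beta}$ on this scale: take $g(x)=x^{1+\beta}/(1+\beta)$ and $n$ equally likely letters.
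\end{rem}

We next consider the largest error. For nonuniform $\PP$, let $q_1>q_2$ be the two largest distinct values among the $p_i$, and put
$$
\kappa=(q_1-q_2)\sqrt{q_2},\qquad
\Delta_n(\PP)=\sup_x\big|\pp(\|Z_n\|\le x)-\pp(\|G\|\le x)\big|.
$$

\begin{thm}\label{BE}
Let $1/4<\beta<1$. For every nonuniform $\PP$,
$$
\Delta_n(\PP)\le\frac{C}{\kappa\,n^{(4\beta-1)/6}}.
$$
Conversely, for every sufficiently large $n$ there is a distribution on $2\lceil n^{1/3}\rceil+2$ letters with $\kappa\ge3/32$ and
$$
\Delta_n(\PP)\ge\frac{c}{n^{(4\beta-1)/6}}.
$$
\end{thm}

\begin{rem}
The mean $\ee\hat\theta_n$ is unknown, but it cancels when two communities are compared. For independent samples of size $n$ from distributions that agree up to relabeling, $\sqrt{n/2}(\hat\theta_n-\hat\theta_n')=(Z_n-Z_n')/\sqrt2$. The upper bounds of both theorems hold for this process, by taking two independent copies of the coupling in the proof.
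\end{rem}

\begin{exa}
Let $p_i$ be proportional to $i^{-\lambda}$, where
$$
\max\Big\{1,\frac{2-2\beta}{1+2\beta}\Big\}<\lambda<\frac2{1+\beta}.
$$
With constants depending on $\lambda$ and $\beta$, we have
\begin{equation}\label{zipf}
d_W(Z_n,G)\asymp n^{-\frac{\beta(\lambda+1)+\lambda/2-1}{\lambda+2}}.
\end{equation}
To see this, put $t_0=n^{-(\lambda+1)/(\lambda+2)}$ and sum $\sqrt{\mu(I)}$ over the unresolved intervals of length $t$. For $t\le t_0$, let $m=t^{-1/(\lambda+1)}$. The letters with $i>m$ occupy $O(m)$ intervals and have mass $O(m^{1-\lambda})$, while $\sum_{i\le m}\sqrt{p_i}=O(m^{1-\lambda/2})$. So the sum is $O(m^{1-\lambda/2})$. For $t>t_0$, only letters with $p_i\ge nt^2/2$ contribute, and the sum is $O((nt^2)^{1/2-1/\lambda})$. After multiplication by $t^\beta$, both bounds decay geometrically away from $t_0$.

Conversely, the first $m_0=\lfloor n^{1/(\lambda+2)}\rfloor$ probabilities lie in distinct unresolved intervals of length comparable to $t_0$. Thus $\rho_n\asymp t_0^\beta m_0^{1-\lambda/2}$, which gives \eqref{zipf}.

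If $\beta>1/4$ and $\lambda\downarrow1$, the exponent tends to $(4\beta-1)/6$. Hence the exponent in Corollary \ref{cor}(1) cannot be increased even for fixed distributions.
\end{exa}

\section{Bias-corrected estimators}

We now ask whether another estimator could do better. An \emph{estimator} is any family $T_n=\{T_n(g),g\in\GG\}$ of real statistics of the sample. It may be randomized and need not be linear in $g$. We allow it to be centered at any function $b_\PP:\GG\to\mathbb R$, which may depend on $n$ and on the unknown $\PP$. In particular, its bias may be removed exactly.

\begin{thm}\label{all}
For every estimator $T_n$ and every choice of centerings,
$$
\sup_\PP d_W\big(\sqrt n(T_n-b_\PP),G_\PP\big)\ge c\,n^{-(4\beta-1)/6}.
$$
The supremum may be restricted to distributions on $2\lceil n^{1/3}\rceil+2$ letters.
\end{thm}

Thus the centered plug-in estimator has the optimal worst-case rate when $\beta>1/4$. When $\beta\le1/4$, no estimator admits an approximation by $G_\PP$ that is uniform in $\PP$.

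Let $\hat\theta^{(k)}$ be the plug-in estimator computed without $X_k$. The jackknife estimator is
$$
\hat\theta_{JK}=n\hat\theta_n-\frac{n-1}n\sum_{k=1}^n\hat\theta^{(k)}.
$$
It does not pass the barrier at $\beta=1/2$, even on two letters.

\begin{thm}\label{jack}
Let $\PP$ be fixed and nonuniform. For all sufficiently large $n$ and all $b:\GG\to\mathbb R$,
$$
d_W\big(\sqrt n(\hat\theta_{JK}-b),G\big)\ge c_\PP\,n^{1/2-\beta}.
$$
If $\beta>1/2$, then $d_W(\sqrt n(\hat\theta_{JK}-\theta),G)\le Cn^{1/2-\beta}$ for every $\PP$.
\end{thm}

\begin{rem}
The proof exploits the mismatch between the grids $\{k/n\}$ and $\{k/(n-1)\}$. The resulting instability of the delete-one jackknife was shown by Jiao and Han \cite{JH} for bias and variance in the binomial model.
\end{rem}

\section{Proofs of main results}

We use the inequalities of Burkholder, Rosenthal, Slepian and Pinsker in their standard forms. Gaussian concentration is the following fact. If a centered Gaussian process has variances at most $\sigma^2$ and an integrable supremum, then the supremum deviates from its mean by $x$ or more with probability at most $2e^{-x^2/2\sigma^2}$.

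Call $f$ \emph{admissible} if $|f(x)-f(y)|\le|x-y|^\beta$ on its domain. An admissible function on a compact set $S$ has the largest admissible extension $x\mapsto\min_{y\in S}\{f(y)+|x-y|^\beta\}$.

\begin{lem}[\cite{KMT}]\label{KMT}
The empirical process $\alpha_n$ of $n$ independent uniform variables can be coupled with a Brownian bridge $B$ so that $\eta_n=\sup_t|\alpha_n(t)-B(t)|$ satisfies
$$
\pp(\sqrt n\,\eta_n>C\ln n+x)\le Ce^{-cx},\qquad x\ge0.
$$
\end{lem}

\begin{lem}\label{var}
If the functions $f_i$ are uniformly bounded and vanish at $0$, then
$$
\Var\Big(\sum_if_i(\hat p_i)\Big)\le2\sum_i\Var f_i(\hat p_i).
$$
\end{lem}

\begin{proof}
At most $n$ terms are nonzero, so by bounded convergence we may take finitely many $i$, all with $0<p_i<1$. Let $R$ be the correlation matrix of the variables $\xi_i(X_1)=(1_{\{X_1=a_i\}}-p_i)/\sqrt{p_i(1-p_i)}$. For finitely supported $(b_i)$,
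$$
\Var\Big(\sum_ib_i1_{\{X_1=a_i\}}\Big)=\frac12\sum_{i\ne j}p_ip_j(b_i-b_j)^2\le2\sum_ib_i^2p_i(1-p_i).
$$
Hence $2\,\mathrm{Id}-R$ is positive semidefinite. By Schur's product theorem, so is $2\,\mathrm{Id}-(R_{ij}^s)_{ij}$ for each integer $s\ge1$. Expand
$f_i(\hat p_i)=\sum_{S\subset\{1,\dots,n\}}c_{i,S}\prod_{k\in S}\xi_i(X_k)$. The variance of the sum is then
$$
\sum_{S\ne\emptyset}\sum_{i,j}c_{i,S}c_{j,S}R_{ij}^{|S|}\le2\sum_{S\ne\emptyset}\sum_ic_{i,S}^2=2\sum_i\Var f_i(\hat p_i).
$$
\end{proof}

The children of an unresolved interval are unresolved, and so is every dyadic interval of length at most $1/n$. The maximal unresolved intervals therefore form a finite partition of $(0,1]$. We call them \emph{cells} and denote them by $A$.

Put $h(x)=\sqrt{x/n}+1/n$. The parent of a cell is not unresolved, so $4n|A|^2>\max\{x_A,2|A|\}$. Also $n|A|^2\le x+|A|$ for $x\in A$. Consequently
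\begin{equation}\label{cell}
\frac1{2n}<|A|\le\frac1{\sqrt n},\qquad |A|\le h(x)\le4|A|\quad(x\in A).
\end{equation}
Let $\mathcal D_j$ be the set of dyadic intervals $j$ generations below a cell, and let $S_j=\sum_{I\in\mathcal D_j}|I|^\beta\sqrt{\mu(I)}$. Subadditivity of the square root gives
\begin{equation}\label{Sj}
\rho_n=\sum_{j\ge0}S_j,\qquad S_{j+1}\ge2^{-\beta}S_j,\qquad S_0\ge(2n)^{-\beta}.
\end{equation}

\begin{lem}\label{int}
For $t\in[0,1]$, let
$$
w_i(t)=\pp(\hat p_i>t)\,\pp(\hat p_i\le t)+\pp\big(\hat p_i>0,\ |\hat p_i-t|\le2h(t)\big).
$$
For every cell $A$,
$$
\sqrt n\int_0^1\big(|t-x_A|+h(t)\big)^\beta\Big(\sum_{i:\,p_i\in A}w_i(t)\Big)^{1/2}dt\le C|A|^\beta\sqrt{\mu(A)}.
$$
\end{lem}

\begin{proof}
Let $p_i\in A$ and $u=|t-x_A|/|A|$. By \eqref{cell},
$$
h(t)\le h(x_A)+\sqrt{u|A|/n}\le(4+\sqrt{2u})|A|.
$$
If $u\ge100$, each term of $w_i(t)$ is therefore at most $\pp(|\hat p_i-p_i|\ge u|A|/2)$. We bound this by Markov's inequality, using $\ee(\hat p_i-p_i)^4\le3p_ih(p_i)^2/n$. If $u<100$, each term is at most
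$$
\pp(\hat p_i>0)\le\min\{1,np_i\}\le\frac{4p_i}{nh(p_i)^2}.
$$
In both cases $w_i(t)\le Cp_in^{-1}|A|^{-2}(1+u)^{-4}$. The expression in the lemma is thus at most $C|A|^\beta\sqrt{\mu(A)}\int_0^\infty(1+u)^{\beta-2}du$, and this integral is finite.
\end{proof}

\begin{lem}\label{conc}
Let $y_i\in[0,1]$ satisfy $|y_i-p_i|\le n^{-1/2}$, let $\emptyset\ne\mathcal F\subset\GG$, and put
$$
R=\sup_{g\in\mathcal F}\Big\{Z_n(g)-\sqrt n\sum_ig'(y_i)(\hat p_i-p_i)\Big\}.
$$
Then $\|R-\ee R\|_{L^m}\le C_mn^{-\beta/2}$ for every $m\ge2$.
\end{lem}

\begin{proof}
Let $D=\max_i|\hat p_i-p_i|$. Rosenthal's inequality gives
$$
\ee D^m\le C_m\sum_i\big((p_i/n)^{m/2}+p_in^{1-m}\big)\le C_mn^{-m/2}.
$$
Replacing $X_k$ by an independent copy moves at most two proportions, each by $1/n$. The derivative of $g(x)-g'(y_i)x$ has modulus at most $|x-y_i|^\beta$, so $R$ changes by at most $2n^{-1/2}(D+2n^{-1/2})^\beta$. Each of the $n$ Doob martingale differences of $R$ thus has $L^m$ norm at most $C_mn^{-(1+\beta)/2}$. Burkholder's inequality finishes the proof.
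\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{main}}]
\emph{Upper bound.} Assume $\rho_n<\infty$. Assign to the letters consecutive subintervals of $[0,1]$ of lengths $p_i$, in nonincreasing order, and generate the sample from the uniform variables of Lemma \ref{KMT}. For any interval $I$, the letters with $p_i\in I$ occupy a single subinterval. Let $W(I)$ be the increment of $B$ over it. Then $W$ is additive and $\Cov(W(I),W(J))=\mu(I\cap J)-\mu(I)\mu(J)$. Define
\begin{gather}
L_n(g)=\sqrt n\sum_Ag'(x_A)\sum_{i:\,p_i\in A}(\hat p_i-p_i),\qquad G_0(g)=\sum_Ag'(x_A)W(A),\nonumber\\
G(g)=G_0(g)+\sum_{j\ge1}\sum_{I\in\mathcal D_j}\big(g'(x_I)-g'(x_{I^*})\big)W(I),\label{chain}
\end{gather}
where $I^*$ is the parent of $I$. The term indexed by $I$ has modulus at most $|I|^\beta|W(I)|$. So the series converges uniformly on $\GG$ almost surely, and
\begin{equation}\label{u1}
\ee\|G-G_0\|\le\rho_n.
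\end{equation}
The partial sum of \eqref{chain} up to generation $j$ is $\sum_{I\in\mathcal D_j}g'(x_I)W(I)$. Hence $G$ has the required covariance.

Let $N_A(t)=\#\{i:p_i\in A,\ \hat p_i>t\}$. Then
$$
Z_n(g)-L_n(g)=\sqrt n\sum_A\int_0^1\big(g'(t)-g'(x_A)\big)\big(N_A(t)-\ee N_A(t)\big)\,dt.
$$
Lemma \ref{var} gives $\Var N_A(t)\le2\sum_{p_i\in A}w_i(t)$, and Lemma \ref{int} yields
\begin{equation}\label{u2}
\ee\|Z_n-L_n\|\le CS_0.
\end{equation}

Finally, we claim that
\begin{equation}\label{u3}
\|L_n-G_0\|\le2\eta_n\sum_{A:\,\mu(A)>0}x_A^\beta\le C\,\frac{\sqrt n\,\eta_n}{\ln n}\,S_0.
\end{equation}
The first inequality follows from $|g'(x)|\le x^\beta$. For the second, put $\Lambda=(\ln n)^{2/(1-\beta)}>1$. Every atom of $\mu$ has mass at least its location. So if $nx_A\ge\Lambda$ and $\mu(A)>0$, then $\mu(A)\ge x_A/2$ by \eqref{loc}, and
$$
|A|^\beta\sqrt{\mu(A)}\ge c\,(nx_A)^{(1-\beta)/2}\frac{x_A^\beta}{\sqrt n}\ge c\,\frac{\ln n}{\sqrt n}\,x_A^\beta.
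$$
There are at most $2\Lambda$ cells with $nx_A<\Lambda$. By \eqref{Sj}, their contribution to the sum is at most $2\Lambda^{1+\beta}n^{-\beta}\le CS_0\sqrt n/\ln n$. This proves \eqref{u3}. Since $\ee\eta_n\le C\ln n/\sqrt n$, the upper bound follows from \eqref{u1}--\eqref{u3}.

\emph{Lower bound.} We show that $G$ is rougher than $Z_n$ at scales well below those of the cells. Fix a smooth $\psi$ supported in $(-1,2)$ with $\psi(x)=x$ on $[0,1]$, and put
$$
\psi_I(x)=|I|^{1+\beta}\psi\big(1+(x-x_I)/|I|\big).
$$
Then $\psi_I(0)=0$, $\psi_I'=|I|^\beta$ on $I$, and $\psi_I$ vanishes outside the concentric interval $\tilde I$ of length $3|I|$. We extend $Z_n$ and $G$ linearly to such functions, with value $0$ at $g(x)=x$.

At each scale, a point lies in at most three of the intervals $\tilde I$. Hence any finite sum $f=\sum\pm\psi_I'$ over distinct intervals satisfies
$$
|f(x)-f(y)|\le C\sum_{k\ge0}2^{-k\beta}\min\{1,2^k|x-y|\}\le C|x-y|^\beta.
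$$
Choosing the signs, we obtain for any coupling and any finite family of intervals
\begin{equation}\label{l0}
C\,\ee\|Z_n-G\|\ge\sum_I\ee|G(\psi_I)|-\sum_I\ee|Z_n(\psi_I)|.
\end{equation}

We have $v\le\ee(Y-x_I)^2\le4|I|^2+\mu(\tilde I^c)$. Also, with $Y'$ an independent copy of $Y$,
$$
\Var G(\psi_I)=\tfrac12\ee\big(\psi_I'(Y)-\psi_I'(Y')\big)^2\ge|I|^{2\beta}\mu(I)\mu(\tilde I^c).
$$
Therefore, whenever $4^{1-j}\le v/2$,
\begin{equation}\label{l1}
\sum_{I\in\mathcal D_j}\ee|G(\psi_I)|\ge c\sqrt v\,S_j.
\end{equation}

Let $\nu(E)=\sum_i\pp(\hat p_i\in E\setminus\{0\})$. Lemma \ref{var} gives $\Var Z_n(\psi_I)\le Cn|I|^{2+2\beta}\nu(\tilde I)$. Applying the Cauchy-Schwarz inequality to the $2^j$ intervals in each cell, we get
$$
\sum_{I\in\mathcal D_j}\ee|Z_n(\psi_I)|\le C2^{-j(\beta+1/2)}\sqrt n\sum_A|A|^{1+\beta}\nu(\tilde A)^{1/2}.
$$
For $t\in A$ we have $|A|\le h(t)$, and so $\nu(\tilde A)\le\sum_iw_i(t)$. The last sum over $A$ is thus at most $\int_0^1h(t)^\beta(\sum_iw_i(t))^{1/2}dt$. Grouping the letters by cells and using Lemma \ref{int} gives
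\begin{equation}\label{l2}
\sum_{I\in\mathcal D_j}\ee|Z_n(\psi_I)|\le C2^{-j(\beta+1/2)}S_0.
\end{equation}

Let $4^{1-J}\le v/2$. Apply \eqref{l0} to $\bigcup_{J\le j\le J'}\mathcal D_j$ and let $J'\to\infty$. By \eqref{Sj}, \eqref{l1} and \eqref{l2},
$$
C\,d_W(Z_n,G)\ge2^{-J\beta}\big(c\sqrt v\,\rho_n-C2^{-J/2}S_0\big).
$$
Since $S_0$ is finite and at most $\rho_n$, a large $J=J(\beta,v)$ completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor}}]
(1) Suppose that $M$ dyadic intervals of length $t$ have positive mass. The $k$th from the left has mass at least $(k-1)t$, so $M\le3t^{-1/2}$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{level}
\sum_{|I|=t}|I|^\beta\sqrt{\mu(I)}\le Ct^{\beta-1/4}.
\end{equation}
If $t>1/n$, then by \eqref{loc} at most $2/(nt^2)$ of these intervals are unresolved. They contribute at most $Ct^{\beta-1}n^{-1/2}$. We use \eqref{level} for $t\le n^{-2/3}$ and the second bound for $t>n^{-2/3}$. Summing the two geometric series gives $\rho_n\le Cr_n$.

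(2) Since $ip_i$ decreases, $p_i$ is at distance at least $p_i/(2i)$ from all other probabilities. Let $I_i$ be the dyadic interval containing $p_i$ with length in $(p_i/(4i),p_i/(2i)]$. These intervals are distinct, and they are unresolved for $i\ge i_0(n)$. Hence
$$
\rho_n\ge c\sum_{i\ge i_0(n)}p_i^{3/4}i^{-1/4}=\infty,
$$
and $d_W(Z_n,G)=\infty$. As $\|Z_n\|\le2\sqrt n$, it follows that $\ee\|G\|=\infty$.

Lemma \ref{conc}, with $\mathcal F=\{g\}$ and $y_i=p_i$, and the central limit theorem show that the finite-dimensional laws of $Z_n$ converge to those of $G$. Given $M>0$, choose a finite $\mathcal F\subset\GG$ with $\ee\max_{\mathcal F}|G|\ge2M$. Gaussian concentration gives $\limsup_n\pp(\|Z_n\|\le M)\le2e^{-M^2/2}$. Since $M$ is arbitrary, $\|Z_n\|\to\infty$ in probability.

(3) By \eqref{loc} and $\sqrt{\mu(I)}\le\sum_{p_i\in I}\sqrt{p_i}$,
\begin{equation}\label{tail}
\rho_n\le Cn^{-\beta}+Cn^{-\beta/2}\sum_ip_i^{(1+\beta)/2}.
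\end{equation}
The cell containing $q_1$ alone contributes at least $cq_1^{(1+\beta)/2}n^{-\beta/2}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{BE}}]
\emph{Upper bound.} As in \cite{CCK}, we combine a coupling with an anti-concentration bound. Take the coupling above, and recall that $\rho_n\le Cr_n$ and $n^{-\beta/2}/r_n=n^{-(1-\beta)/6}$. Each of
$$
\|Z_n-L_n\|,\qquad\|L_n-G_0\|,\qquad\|G-G_0\|
$$
exceeds $Cr_n$ with probability at most $C/n$. For the first, use \eqref{u2} and Lemma \ref{conc} with $\mathcal F=\GG$ and $m=6/(1-\beta)$. For the second, use \eqref{u3} and Lemma \ref{KMT}. For the third, use \eqref{u1} and Gaussian concentration, noting that $\Var(G(g)-G_0(g))\le\max_A|A|^{2\beta}\le n^{-\beta}$. It remains to prove
\begin{equation}\label{anti}
\pp(x<\|G\|\le x+a)\le Ca/\kappa\qquad(x\in\mathbb R,\ a>0).
\end{equation}

For $g\in\GG$, define $\bar g\in\GG$ by $\bar g'(x)=g'(\min\{x,q_2\})$. Put $\zeta=W(\{q_1\})$. Since $\GG=-\GG$, we have $\|G\|=\Psi(\zeta)$, where
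$$
\Psi(s)=\sup_{g\in\GG}\big\{G(\bar g)+s\,(g'(q_1)-g'(q_2))\big\}.
$$
Let $m_k=\mu(\{q_k\})$ and
$$
\zeta_0=\frac{m_2W(\{q_1\})-m_1W(\{q_2\})}{m_1+m_2}.
$$
This variable is uncorrelated with $\zeta-\zeta_0$ and with every $G(\bar g)$, and its variance is $m_1m_2/(m_1+m_2)\ge q_2/2$. Given all the $G(\bar g)$, the variable $\zeta$ therefore has a density bounded by $q_2^{-1/2}$.

Replace $g'$ on $(q_2,1]$ by the largest admissible extension of its restriction to $[0,q_2]$. This leaves $\bar g$ unchanged and does not decrease $g'(q_1)$. Afterwards,
$$
g'(q_1)-g'(q_2)\ge\min_{0\le y\le q_2}\big\{(q_1-y)^\beta-(q_2-y)^\beta\big\}\ge\beta(q_1-q_2).
$$
So on $[0,\infty)$ the function $\Psi$ is a supremum of affine functions with slopes at least $\beta(q_1-q_2)$. The smallest extension similarly gives slopes at most $-\beta(q_1-q_2)$ on $(-\infty,0]$. Thus $\Psi^{-1}((x,x+a])$ has Lebesgue measure at most $2a/(\beta(q_1-q_2))$, which proves \eqref{anti}.

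\emph{Lower bound.} For $0<\varepsilon\le1/8$, put
$$
K=\lceil n^{1/3}\rceil,\qquad\ell=\frac1{16K^2},\qquad\delta=\varepsilon\ell,\qquad y_j=(K+j)\ell\quad(1\le j\le K).
$$
Then $1/(16K)\le y_j\le1/(8K)$, $\ell^\beta\sqrt K\asymp r_n$, and $q:=1/2-2\sum_jy_j\in[1/4,5/16]$. For $\omega\in\{0,1\}^K$, let $\PP_\omega$ have the probabilities
\begin{equation}\label{cube}
\tfrac12,\qquad q,\qquad y_j+\omega_j\delta,\quad y_j-\omega_j\delta\quad(1\le j\le K).
\end{equation}
Call the letters of the $j$th pair $j^+$ and $j^-$. All these distributions have $\kappa\ge3/32$. Superscripts $0$ and $1$ will refer to $\omega\equiv0$ and $\omega\equiv1$. We show that splitting the pairs moves $Z_n$ by $O(\varepsilon r_n)$, but raises $\|G\|$ by order $\varepsilon^\beta r_n$.

\emph{Step 1: the estimators.} Sample from $\PP^0$, with proportions $\hat p_j^\pm$, and change each observation $j^-$ to $j^+$ independently with probability $\delta/y_j$. The result is a sample from $\PP^1$. If $\tau_j$ is the proportion moved in pair $j$, then
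$$
\|\hat\theta_n^1-\hat\theta_n^0\|\le\sum_j\tau_j\big(|\hat p_j^+-\hat p_j^-|+\tau_j\big)^\beta.
$$
The variable $n\tau_j$ is binomial with parameters $n$ and $\delta$, so $\ee\tau_j^2\le2\delta^2$ once $n\delta\ge1$. Also $\ee(\hat p_j^+-\hat p_j^-)^2=2y_j/n\le C\ell^2$. For such $n$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{close}
\ee\|Z_n^1-Z_n^0\|\le C\sqrt n\,K\delta\ell^\beta\le C\varepsilon r_n.
\end{equation}

\emph{Step 2: the Gaussian processes.} Write
$$
G^1(g)=g'(\tfrac12)W_*+g'(q)W_{**}+\sum_j\big(g'(y_j+\delta)W_j^++g'(y_j-\delta)W_j^-\big),
$$
where the Gaussian weights have the multinomial covariance of $\PP^1$. The same expression, with $y_j$ in place of $y_j\pm\delta$, is a version of $G^0$. The weights sum to zero, so in computing either norm $g'$ may range over all admissible functions. We claim that, for $\varepsilon$ small in terms of $\beta$,
\begin{equation}\label{gain}
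\|G^1\|\ge\|G^0\|+\Gamma_1-\Gamma_2,
\end{equation}
where
\begin{align*}
\Gamma_1&=\delta^\beta\sum_j\min\{|W_j^+|,|W_j^-|\}\,1_{\{W_j^+W_j^-<0\}},\\
\Gamma_2&=\delta\ell^{\beta-1}\sum_j\big(|W_j^+|+|W_j^-|\big).
\end{align*}

Choose $g$ with $G^0(g)=\|G^0\|$, and let $f$ interpolate $g'$ linearly between the nodes $0,y_1,\dots,y_K,q,1/2$. Its slopes have modulus at most $\ell^{\beta-1}$. It is admissible, because $|f(y)-f(x)|-(y-x)^\beta$ is convex on each product of two segments intersected with $\{x\le y\}$, and is nonpositive at the vertices. Using $f$ in place of $g'$ in $G^1$ gives a value at least $\|G^0\|-\Gamma_2$.

Let $S=\{y_j\pm\delta:j\le K\}\cup\{q,1/2\}$. For each pair, at least one of the following holds for all $x$ in the pair and all $z\in S$ outside it:
\begin{enumerate}[(i)]
\item $f(x)-f(z)\le|x-z|^\beta-2\delta^\beta$;
\item $f(z)-f(x)\le|x-z|^\beta-2\delta^\beta$.
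\end{enumerate}
Indeed, suppose that $(x,z)$ violates (i) and $(x',z')$ violates (ii). With $a=|x-z|$ and $b=|x'-z'|$,
$$
a^\beta+b^\beta-4\delta^\beta<f(z')-f(z)+f(x)-f(x')\le(a+b)^\beta+4\delta^\beta.
$$
But $a,b\ge\ell/2$ implies $a^\beta+b^\beta-(a+b)^\beta\ge(2-2^\beta)(\ell/2)^\beta$. This is a contradiction for small $\varepsilon$.

Now modify $f$ in every pair whose weights have opposite signs. If (i) holds, add $\delta^\beta$ at the point with positive weight. Otherwise, subtract $\delta^\beta$ at the point with negative weight. For $x,z\in S$ not in the same pair, $f(x)-f(z)$ increases only if $x$ is raised or $z$ is lowered. The increase is then at most $2\delta^\beta$, which (i) or (ii) allows. Within a pair, the new difference is at most $\delta^\beta(1+2\varepsilon^{1-\beta})\le(2\delta)^\beta$ for small $\varepsilon$. The modified function is thus admissible on $S$, and it gains at least $\Gamma_1$. Extending it to $[0,1]$ proves \eqref{gain}.

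\emph{Step 3: comparison.} The variables $W_j^+$ and $-W_j^-$ are positively correlated and have variances of order $1/K$. By Slepian's inequality, both exceed their standard deviations with probability at least $c$. Hence
$$
c\varepsilon^\beta r_n\le\ee\Gamma_1\le(\ee\Gamma_1^2)^{1/2}\le C\varepsilon^\beta r_n,\qquad\ee\Gamma_2\le C\varepsilon r_n.
$$
Starting the expansion \eqref{chain} from $(0,1]$ and using \eqref{level} gives $\ee\|G^0\|\le C$. Let $\varphi(x)=\min\{x,M\}$. By \eqref{gain},
$$
\varphi(\|G^1\|)-\varphi(\|G^0\|)\ge\Gamma_11_{\{\|G^0\|+\Gamma_1\le M\}}-\Gamma_2.
$$
The event in the indicator fails with probability at most $C/M$. For a large $M=M(\beta)$, the Cauchy-Schwarz inequality shows that the right side has mean at least $(c\varepsilon^\beta-C\varepsilon)r_n$.

On the other hand, $|\ee\varphi(\|Z_n^k\|)-\ee\varphi(\|G^k\|)|\le M\Delta_n(\PP^k)$ for $k=0,1$. With \eqref{close}, this gives
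$$
M\big(\Delta_n(\PP^0)+\Delta_n(\PP^1)\big)\ge(c\varepsilon^\beta-C\varepsilon)r_n.
$$
Fix $\varepsilon$ small enough that the coefficient is positive, and then take $n$ large enough that $n\delta\ge1$. One of $\PP^0$ and $\PP^1$ has the required property.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{all}}]
We apply Assouad's method \cite[Section 2.7]{Ts} to the family \eqref{cube} with $\varepsilon=1/8$. The point is that a process close to $G_\PP$ reveals where the $p_i$ lie more accurately than the sample permits.

For each $\omega$, take any coupling of $\sqrt n(T_n-b_{\PP_\omega})$ and $G_{\PP_\omega}$, and let $e_\omega$ be its expected distance. Subtract two independent copies and divide by $\sqrt2$. This couples
$$
V=\sqrt{n/2}\,(T_n-T_n')
$$
with a version $G$ of $G_{\PP_\omega}$ so that $\ee\|V-G\|\le\sqrt2\,e_\omega$. The centering has disappeared, and $V$ has the law of a randomized statistic of $2n$ observations.

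Fix a smooth $\phi$ supported in $(-1/2,1/2)$ with $\phi'(0)=1$, and put
$$
\phi_{j,k}(x)=c_1\delta^{1+\beta}\phi\big((x-y_j-k\delta)/\delta\big),\qquad1\le j\le K,\quad k\in\{0,1\}.
$$
The supports are disjoint. So for a small $c_1=c_1(\beta)$, these functions and all sums $g_s=\sum s_{j,k}\phi_{j,k}$ with $s\in\{-1,1\}^{2K}$ belong to $\GG$. Let $z_{j,k}=G(\phi_{j,k})$. Under $\PP_\omega$ we have $z_{j,1-\omega_j}=0$, while $z_{j,\omega_j}$ is centered normal with variance at least $c\delta^{2\beta}/K$.

Let $\hat z\in\mathbb R^{2K}$ minimize $\max_s|V(g_s)-\langle\hat z,s\rangle|$, taking the minimizer of least Euclidean norm. Since $G(g_s)=\langle z,s\rangle$,
$$
\sum_{j,k}|\hat z_{j,k}-z_{j,k}|=\max_s|\langle\hat z-z,s\rangle|\le2\|V-G\|.
$$
Let $\hat\omega_j$ be the $k$ that maximizes $|\hat z_{j,k}|$, with ties resolved as $0$. If $\hat\omega_j\ne\omega_j$, then $|z_{j,\omega_j}|\le\sum_k|\hat z_{j,k}-z_{j,k}|$. Hence
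\begin{equation}\label{decode}
2\|V-G\|\ge\sum_j|z_{j,\omega_j}|\,1_{\{\hat\omega_j\ne\omega_j\}}.
\end{equation}

Changing one $\omega_j$ from $0$ to $1$ gives a $\chi^2$ divergence of $2\delta^2/y_j\le1/(8n)$ per observation. By Pinsker's inequality, the laws of $2n$ observations differ by at most $1/2$ in total variation. Let $\omega$ be uniform on $\{0,1\}^K$. As $\hat\omega$ is a function of $V$, we get $\pp(\hat\omega_j\ne\omega_j)\ge1/4$.

For a small $c_2=c_2(\beta)$ we also have $\pp(|z_{j,\omega_j}|\le c_2\delta^\beta/\sqrt K)\le1/8$. Each term in \eqref{decode} thus has mean at least $c_2\delta^\beta/(8\sqrt K)$. We conclude that $\max_\omega e_\omega\ge c\delta^\beta\sqrt K\ge cr_n$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{jack}}]
Choose $\eta>0$ so that $U=[q_1-\eta,q_1+\eta]$ lies in $[\eta,1-\eta]$ and does not contain $q_2$. Each $k/n\in U$ is at distance at least $\eta/n$ from all multiples of $1/(n-1)$. Let $\chi$ be smooth and supported in $(-1/2,1/2)$, with $\chi(0)=1$. For a small $c_3=c_3(\beta)$, the function
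$$
g_n(x)=c_3(\eta/n)^{1+\beta}\sum_{k:\,k/n\in U}(-1)^k\chi\big((nx-k)/\eta\big)
$$
belongs to $\GG$ and vanishes at all multiples of $1/(n-1)$. Therefore
$$
\hat\theta_{JK}(g_n)=n\hat\theta_n(g_n)=c_3\eta^{1+\beta}n^{-\beta}Q_n,\qquad Q_n=\sum_{i:\,\hat p_i\in U}(-1)^{n\hat p_i}.
$$

Suppose that $m$ letters have probability $q_1$. Since $\max_i|\hat p_i-p_i|\to0$ in probability, the sum $Q_n$ runs over exactly these letters with probability tending to one. A product of $k$ of their signs, $1\le k\le m$, has mean $(1-2kq_1)^n$. This tends to zero because $0<kq_1<1$. So the signs are asymptotically independent and symmetric, and both $\pp(Q_n=m)$ and $\pp(Q_n=-m)$ tend to $2^{-m}$. It follows that $\inf_{a\in\mathbb R}\ee|Q_n-a|\ge c_\PP$ for large $n$. Since $\ee|G(g_n)|\le\sup|g_n'|\le Cn^{-\beta}$, the lower bound follows.

For the upper bound, a letter with $\hat p_i=x$ contributes
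$$
(n-1)\Big[g(x)-x\,g\Big(x-\frac{1-x}{n-1}\Big)-(1-x)\,g\Big(x+\frac x{n-1}\Big)\Big]
$$
to $\hat\theta_{JK}(g)-\hat\theta_n(g)$, where terms with zero weight are omitted. The first-order Taylor terms cancel, so this has modulus at most $2x(n-1)^{-\beta}$. Summing over the letters gives $\|\hat\theta_{JK}-\hat\theta_n\|\le2(n-1)^{-\beta}$. For $\beta>1/2$, the bias bound in Remark \ref{bias} holds uniformly in $\PP$, and $r_n\le n^{1/2-\beta}$. Corollary \ref{cor}(1) now completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato, Gaussian approximation of suprema of empirical processes, \emph{Ann. Statist.} 42 (2014), 1564--1597.

\bibitem{FG} N. Fournier and A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, \emph{Probab. Theory Related Fields} 162 (2015), 707--738.

\bibitem{GiZ} E. Gin\'e and J. Zinn, Empirical processes indexed by Lipschitz functions, \emph{Ann. Probab.} 14 (1986), 1329--1338.

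\bibitem{GZ} M. Grabchak and Z. Zhang, Asymptotic normality for plug-in estimators of diversity indices on countable alphabets, \emph{J. Nonparametr. Stat.} 30 (2018), 774--795.

\bibitem{HJW} Y. Han, J. Jiao and T. Weissman, Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance, \emph{Proc. COLT} (2018), arXiv:1802.08405.

\bibitem{JH} J. Jiao and Y. Han, Bias correction with jackknife, bootstrap, and Taylor series, \emph{IEEE Trans. Inform. Theory} 66 (2020), arXiv:1709.06183.

\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, An approximation of partial sums of independent RV's, and the sample DF. I, \emph{Z. Wahrsch. Verw. Gebiete} 32 (1975), 111--131.

\bibitem{TSM} C. Tameling, M. Sommerfeld and A. Munk, Empirical optimal transport on countable metric spaces: distributional limits and statistical applications, \emph{Ann. Appl. Probab.} 29 (2019), 2744--2781.

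\bibitem{Ts} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, New York, 2009.

\bibitem{YM} Z. Yu and Y. Miao, Berry-Esseen bounds for estimators of entropy and diversity indices on countable alphabets, arXiv:2604.11489 (2026).

\end{thebibliography}

\end{document}
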